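# A COLUMN GENERATION ALGORITHM WITH A NEARLY OPTIMAL DIMENSION-FREE GRADIENT COUNT FOR CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to the cube of a logarithm, how many gradients of individual functions are needed to solve a high-dimensional differentiable convex program over a ball with a strictly feasible center. Function values are exact and are counted separately. The answer is a formula in the gradient bound, the smoothness and the optimal slack of each constraint. One randomized column generation algorithm attains it, using polynomially many function values. Constraints whose boundaries stay a fixed distance from the optimum add a number of gradients that does not depend on how many they are or on the accuracy. The matching lower bound holds for all randomized methods that evaluate within a bounded region, provided at least one constraint is allowed to bind.

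---

We consider the nonlinear program (NLP)

$$\text{maximize } f(x)\quad\text{subject to}\quad g_i(x)\le 0\ \ (i=1,\dots,m),\qquad x\in X. \tag{1}$$

Here $f$ is concave, the $g_i$ are convex, all are differentiable on $\mathbb R^n$, and $X$ is the Euclidean ball of radius $R$ about a strictly feasible point $x^0=0$.

Murphy [9] let a small master program, built from function values, choose the constraints that enter a penalty function. His aim was to avoid differentiating the others. He proved convergence but gave no bound on the saving. We ask how many gradients are really needed, and how much each constraint, binding or not, adds to that number.

Let $x^*$ be optimal and put $g_0=f(x^*)-f$. Scale the functions so that

$$g_0(0)\le 1,\qquad g_i(0)\le -1\quad(i\ge1). \tag{2}$$

For $0<\epsilon\le 1/32$, an *$\epsilon$-solution* is a feasible $x$ with $g_0(x)\le\epsilon$. A *gradient evaluation* returns $\nabla g_i(x)$ for one index $i$ and one point $x$.

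<u>Definition 1</u> NLP has *profile* $(G_i,\omega_i,\sigma_i)_{i=0}^m$ if (2) holds and, for $|x|,|y|\le 2R$,

$$|\nabla g_i(x)|\le G_i,\qquad |\nabla g_i(x)-\nabla g_i(y)|\le\omega_i(|x-y|),\qquad g_i(x^*)\le-\sigma_i. \tag{3}$$

We require $G_i\ge4/R$, $\sigma_i\ge0$ and $\sigma_0=0$. Each $\omega_i$ is continuous, concave and nondecreasing, with $\omega_i(0)=0$. For $0<\theta\le R$, let $k_i(\theta)$ be the least positive integer $k$ such that

$$\theta\,\omega_i(\theta/k)\le\epsilon+\sigma_i, \tag{4}$$

and let

$$D=\inf_{0<\theta\le R}\Big\{\frac{R^2}{\theta^2}+\sum_{i:\ G_i\theta>\epsilon+\sigma_i}k_i(\theta)\Big\}. \tag{5}$$

Every program satisfying (2) has a profile, since the gradients are uniformly continuous on a ball. Throughout we write

$$G=\max_iG_i,\qquad \Gamma=GR/\epsilon,\qquad \ell=\log_2(4\Gamma).$$

Our algorithm finds an $\epsilon$-solution, with probability at least $9/10$, from $O(\ell^3D)$ gradients and a number of function values polynomial in $m$ and $\Gamma$ (Theorem 3 and Lemma 4). Neither count depends on $n$.

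Conversely, take any profile in which some constraint has $\sigma_i=0$, and allow any number of function values that does not grow with $n$. For large $n$, every method evaluating within a fixed distance of $x^0$ needs $\lfloor 2^{-19}D\rfloor$ gradients (Theorem 5).

We state the algorithm first, then discuss it, and then prove the two bounds.

## Statement of the Algorithm

The columns of the master are directions in $\mathbb R^n$. At iteration $t$ they span a subspace $V_t$. One vector $z_t\in V_t$ accumulates the directions generated so far. We start from $V_0=\{0\}$ and $z_0=x_{-1}=0$. Columns are dropped every $K$ iterations, where $K$ is a power of two or is infinite. The tolerance of the master is $\delta=\epsilon/(4\Gamma^2)$.

A *row* $c$ consists of an index $i(c)\in\{0,\dots,m\}$ and a point $y_c\in V_t\cap X$. Its tangent is

$$p_c(v)=g_{i(c)}(y_c)+\langle\nabla g_{i(c)}(y_c),v-y_c\rangle .$$

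We denote by $d_c$ the component of $\nabla g_{i(c)}(y_c)$ orthogonal to $V_t$.

Iteration $t=0,1,\dots$ has four steps.

**Step 1 (restricted master).** Solve NLP on $V_t$ to within $\delta$, with multipliers. That is, find a feasible $x_t\in V_t$ with $g_0(x_t)\le g_0(x_{t-1})$, and finitely many rows with weights $\lambda_c\ge0$, such that

$$\sum_{i(c)=0}\lambda_c=1,\qquad \sum_c\lambda_c\,p_c(v)\ge g_0(x_t)-\delta\quad\text{for all } v\in V_t\cap X. \tag{6}$$

The unknown constant $f(x^*)$ cancels in (6).

**Step 2 (selection).** Find estimates $\nu_c\ge0$ with

$$\big|\nu_c-|d_c|\big|\le\epsilon/(16R). \tag{7}$$

Draw one row $c$ with probability proportional to $\lambda_c\nu_c$. If all these products vanish, take any row.

**Step 3 (new column).** Evaluate $\nabla g_{i(c)}(y_c)$. Put $u_c=-d_c/|d_c|$, with $u_c=0$ if $d_c=0$, and set $z_{t+1}=z_t+u_c$.

**Step 4 (column dropping).** If $K$ divides $t+1$, let $V_{t+1}=\operatorname{span}\{x_t,z_{t+1}\}$. Otherwise let $V_{t+1}=V_t+\operatorname{span}\{u_c\}$.

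Lemma 4 shows that Steps 1 and 2 need function values only. Each iteration therefore costs one gradient. All trial solutions $x_t$ are feasible, and the master has at most $K+1$ columns.

## Comments on the Algorithm

The upper bound is a little stronger than (5). Call the index $i$ *near* if $g_i$ exceeds $\epsilon$ somewhere within distance $\theta$ of $x^*$. Let $I(\theta)$ be the set of near indices, and put

$$N(\theta)=\sum_{i\in I(\theta)}k_i(\theta).$$

We prove that $O(R^2/\theta^2+\ell^3N(\theta))$ gradients suffice for every $\theta$ with $4\ell|I(\theta)|\le K$. A near index satisfies $G_i\theta>\epsilon+\sigma_i$. Hence any $K\ge4\ell(m+1)$ gives the bound $O(\ell^3D)$.

The algorithm is not told $\theta$, the slacks or the near indices. The moduli $\omega_i$ enter only through the choice of a small enough difference step. Three cases, stated up to the factor $O(\ell^3)$, show what the bound means.

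First, suppose that all but $s\ge1$ constraints hold throughout the ball of radius $\theta_0\le R$ about $x^*$. Suppose also that $f$ and those $s$ constraints have $L$-Lipschitz gradients. For them $k_i(\theta)\le1+L\theta^2/\epsilon$, and minimizing over $\theta\le\theta_0$ gives

$$\frac{R^2}{\theta_0^2}+s+\sqrt{\frac{sLR^2}{\epsilon}}. \tag{8}$$

A master with $O(s\ell)$ columns suffices. The other $m-s$ constraints may be arbitrarily many and arbitrarily curved. All three terms are necessary when $G$ is large and $m-s\ge R^2/\theta_0^2$. To see this, apply Theorem 5 with every $G_i=G$, with $\sigma_i=0$ for the $s$ constraints, and with $\sigma_i=G\theta_0$ for the rest.

Second, if each $\nabla g_i$ is $L_i$-Lipschitz, the bound is at most

$$m+1+R\Big(\sum_{i=0}^m\frac{L_i}{\epsilon+\sigma_i}\Big)^{1/2}. \tag{9}$$

Thus a constraint is charged according to the ratio of its curvature to its optimal slack.

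Third, if the smooth functions of the first case instead have $\omega_i(\rho)=M\rho^\gamma$ with $0<\gamma\le1$, the last term of (8) becomes

$$s^{2\gamma/(1+3\gamma)}\,(MR^{1+\gamma}/\epsilon)^{2/(1+3\gamma)}.$$

For $s=1$ this is the classical optimal rate for a Hölder continuous gradient [14]. In every case $\theta=\epsilon/G$ gives $D\le\Gamma^2$.

The earlier dimension-free bounds known to us either grow with $m$ or are at least of order $\Gamma^2$. Write $\kappa=LR^2/\epsilon$. Polyak's method [16] differentiates one function per step and takes $O(\Gamma^2)$ steps. The accelerated methods of Nesterov [13, Section 2.3] and of Zhang and Lan [18] differentiate every constraint at every step, for about $m\sqrt\kappa$ gradients.

For the maximum of $m$ functions, Carmon, Jambulapati, Jin and Sidford obtain $m\Gamma^{2/3}+\sqrt m(\Gamma+\sqrt\kappa)$ in [2] and $m\kappa^{1/3}+\Gamma^2$ in [3], up to logarithms. These bounds count values and gradients together, and [2] shows that such a count must grow linearly in $m$. A result like (8) therefore requires separate counts. These are also kept, for the nonsmooth maximum, by Gladin, Popova and Babinskii [6].

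Several ingredients are borrowed. Retaining $x^0$ to bound the multipliers is as in [9]. Minimizing over a subspace that contains an accumulated gradient goes back to Nemirovski; see [10, 5]. The estimate on $z_t$ is the perceptron argument [15], and constraints are sampled by their multipliers in [4]. Comparing a gradient with its value at a reference point comes from variance reduction [8, 1], although here the reference points occur only in the proof. The multipliers in Lemma 4 form an accuracy certificate in the sense of [11]. The lower bound smooths the resisting functions of [12], as in [7], and places them in random subspaces, as in [17].

The algorithm has not been tested numerically, and we do not claim to improve the combined count of values and gradients. Our count is the relevant one when an $n$-vector costs far more than a number. An example is a decomposition in which each constraint belongs to a different party and messages must be paid for. Arithmetic is exact throughout. Whether the factor $\ell^3$ can be removed is left open.

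## Proof of Convergence

The proof shows that most iterations are likely to do one of two things. Either $z_t$ advances toward $x^*$, or the subspace captures half of what it lacks of a reference gradient of some near function. We first bound a difference of gradients by the gap under a tangent.

<u>Lemma 2</u> Let $c$ be a row with index $i$, let $\tilde x\in X$, and let $0<\theta\le R$. Then

$$\theta\,|\nabla g_i(y_c)-\nabla g_i(\tilde x)|\le k_i(\theta)\,[g_i(\tilde x)-p_c(\tilde x)]+\epsilon+\sigma_i. \tag{10}$$

<u>Proof</u> Put $\rho=\theta/k_i(\theta)$. For $|h|=\rho$, convexity and (3) give

$$p_c(\tilde x)+\langle\nabla g_i(y_c),h\rangle\le g_i(\tilde x+h)\le g_i(\tilde x)+\langle\nabla g_i(\tilde x),h\rangle+\rho\,\omega_i(\rho).$$

Take $h$ along the difference of the two gradients, multiply by $k_i(\theta)$, and use (4). ∎

Next we draw three consequences from (6). Write $\Delta_t=g_0(x_t)$. These numbers do not increase, and $\Delta_0\le1$. Consider an iteration with $\Delta_t>\epsilon$.

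Put $v=0$ in (6). Since $p_c\le g_{i(c)}$, (2) shows that the constraint rows have total weight at most $1-\Delta_t+\delta\le1$. Thus

$$\sum_c\lambda_c\le2. \tag{11}$$

Put $v=\tilde x$, for any feasible $\tilde x\in V_t$. This gives

$$\sum_c\lambda_c\,[g_{i(c)}(\tilde x)-p_c(\tilde x)]\le g_0(\tilde x)-\Delta_t+\delta, \tag{12}$$

and every term on the left is nonnegative.

Finally, let $v$ be the orthogonal projection of $x^*$ on $V_t$, which lies in $X$. Define

$$\eta_c=-p_c(x^*)\ge\sigma_{i(c)},\qquad A=-\sum_c\lambda_c\langle d_c,x^*\rangle .$$

Since $p_c(x^*)=p_c(v)+\langle d_c,x^*\rangle$ and $\delta\le\Delta_t/2$, we obtain, using (11) for the second inequality,

$$A\ge\frac{\Delta_t}2+\sum_c\lambda_c\eta_c,\qquad \sum_c\lambda_c(\epsilon+\eta_c)\le4A. \tag{13}$$

By (7), (11) and (13),

$$\sum_c\lambda_c\nu_c\langle u_c,x^*\rangle\ge A-\epsilon/8\ge 3A/4>0.$$

In particular $S=\sum_c\lambda_c\nu_c$ is positive. Let $E_t$ denote expectation over the draw in Step 2, given everything that precedes it. Then

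$$E_t\langle z_{t+1}-z_t,x^*\rangle\ge\frac{3A}{4S}>0. \tag{14}$$

Also, $z_t\in V_t$ at every iteration, while $u_c$ is orthogonal to $V_t$. Hence

$$|z_t|^2\le t. \tag{15}$$

<u>Theorem 3</u> Let NLP have a profile as in Definition 1, and let $0<\theta\le R$ and $0<\alpha<1$. Suppose that $K\ge4\ell|I(\theta)|$ and that the integer $T$ satisfies

$$T\ge\frac{10^5}{\alpha^2}\Big(\frac{R^2}{\theta^2}+\ell^3N(\theta)\Big). \tag{16}$$

Then $x_{T-1}$ is an $\epsilon$-solution with probability at least $1-\alpha$.

<u>Proof</u> If $N(\theta)>\Gamma^2$, replace $\theta$ by $\epsilon/G$. No index is then near, and the hypotheses still hold. So we may assume $N(\theta)\le\Gamma^2$. We write $I$, $N$ and $k_i$ without the argument $\theta$. Let $\tau$ be the first $t$ with $\Delta_t\le\epsilon$, or $T$ if that is smaller. By Markov's inequality it suffices to show $E\tau\le\alpha T$.

*Reference points.* Assign each $i\in I$ to the class $j(i)=\lceil\log_2k_i\rceil$, so that $k_i\le2^{j(i)}<2k_i$. The set $J$ of classes that occur satisfies

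$$|J|\le2\ell,\qquad\sum_{j\in J}2^j\le4\Gamma^2. \tag{17}$$

For $j\in J$, let $b_j$ be the largest power of two not exceeding

$$\min\{K,\ \alpha T/(16\ell^22^j)\}.$$

This minimum is at least one by (16).

Divide the iterations into consecutive blocks of length $b_j$, starting at $t=0$. Let $\tilde x_j$ be the first trial solution of the block containing $t$, and put $\tilde\Delta_j=g_0(\tilde x_j)$. No columns are dropped between two iterations of one block, so $\tilde x_j\in V_t$.

For a near index $i$ and a row $c$ with that index, put

$$r_i=\operatorname{dist}\big(\nabla g_i(\tilde x_{j(i)}),V_t\big),\qquad e_c=|\nabla g_i(y_c)-\nabla g_i(\tilde x_{j(i)})|.$$

Call the row *informative* if $r_i>2e_c$ and $r_i>\epsilon/\theta$. Rows whose index is not near are never informative. We divide the iterations $t<\tau$ into three kinds and count each kind.

*First kind.* These are the iterations at which

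$$\sum_{j\in J}2^j\ln(\tilde\Delta_j/\Delta_t)>1.$$

For a fixed $j$, the sum of $\ln(\tilde\Delta_j/\Delta_t)$ over $t<\tau$ is at most $b_j\ln(1/\epsilon)\le b_j\ell$. This is because the decreases of $\ln\Delta_t$ within the different blocks total at most $\ln(1/\epsilon)$. The number of iterations of the first kind is therefore at most

$$\sum_{j\in J}2^jb_j\ell\le\alpha T/8. \tag{18}$$

*Second kind.* These are the other iterations at which an informative row is drawn with conditional probability at least $1/2$.

Within a block of class $j(i)$, the distance $r_i$ starts at no more than $G$ and never increases. When an informative row with index $i$ is drawn and the block continues, $\nabla g_i(y_c)$ enters the subspace. Then $r_i$ falls to at most $e_c$, which is less than half its previous value. An informative row needs $r_i>\epsilon/R$, so at most $\ell$ such rows are drawn for $i$ in one block.

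Since $1/b_j\le1/K+32\ell^22^j/(\alpha T)$, the number of informative draws before $\tau$ is at most

$$\sum_{i\in I}\ell\Big(1+\frac{\tau}{b_{j(i)}}\Big)\le\frac{\ell|I|\tau}{K}+\frac{65\ell^3N}{\alpha}\le\frac\tau4+\frac{65\ell^3N}\alpha .$$

The expected number of iterations of the second kind is thus at most

$$\tfrac12E\tau+130\,\ell^3N/\alpha. \tag{19}$$

*Third kind.* These are all the remaining iterations. We show that each has $S\le70A/\theta$.

If $i(c)$ is not near, then $p_c\le g_{i(c)}\le\epsilon$ on the ball of radius $\theta$ about $x^*$. Maximizing $p_c$ over that ball gives

$$\theta|d_c|\le\theta|\nabla g_{i(c)}(y_c)|\le\epsilon+\eta_c. \tag{20}$$

If $i=i(c)$ is near and $c$ is not informative, then $|d_c|\le r_i+e_c\le\epsilon/\theta+3e_c$. With $j=j(i)$, Lemma 2 gives

$$\theta|d_c|\le4(\epsilon+\eta_c)+3\cdot2^{j}\,[g_i(\tilde x_j)-p_c(\tilde x_j)]. \tag{21}$$

The iteration is not of the first kind, and $e^a-1\le2a$ for $0\le a\le1$. Together with (17) and (13), this yields

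$$\sum_{j\in J}2^j(\tilde\Delta_j-\Delta_t+\delta)\le2\Delta_t+\epsilon\le6A. \tag{22}$$

Multiply (20) and (21) by $\lambda_c$ and add over the rows that are not informative. Apply (12) once for each class, and then (13), (22) and (7). The result is

$$\theta\sum_{c\text{ not informative}}\lambda_c\nu_c\le16A+18A+\epsilon/8\le35A.$$

These rows carry more than half of $S$, so $S\le70A/\theta$.

By (14), $\langle z_t,x^*\rangle$ increases in conditional expectation at every $t<\tau$, and by at least $\theta/100$ at an iteration of the third kind. By (15), $\langle z_\tau,x^*\rangle\le R\sqrt T$. The expected number of iterations of the third kind is therefore at most

$$100R\sqrt T/\theta. \tag{23}$$

Adding (18), (19) and (23), and using (16), we find

$$\tfrac12E\tau\le\alpha T\Big(\frac18+\frac{130}{10^5}+\frac{100}{10^{5/2}}\Big)\le\tfrac12\alpha T .$$

This completes the proof. ∎

It remains to carry out Steps 1 and 2 without gradients.

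<u>Lemma 4</u> Let $d=1+\dim V_t$ and $0<\alpha'<1$. Using forward differences with a sufficiently small step, we can satisfy (6) with certainty and (7) with probability at least $1-\alpha'$, from

$$O\big(d^2\ell\,[\,m+d+\Gamma^2\log(d\ell/\alpha')\,]\big) \tag{24}$$

values of individual functions at points of norm at most $2R$.

<u>Proof</u> A forward difference of $g_i$ with step $h\le R$ along a unit vector has error at most $\omega_i(h)$. Differences along an orthonormal basis of $V_t$ thus give an affine function $\hat p_c$ on $V_t$ with $\hat p_c(y_c)=g_{i(c)}(y_c)$. For small $h$ its slope has norm at most $2G$, and $|\hat p_c-p_c|\le\delta/6$ on $V_t\cap X$.

If $V_t=\{0\}$, the objective row at $0$ satisfies (6). Otherwise, run the central cut ellipsoid method in $V_t$, starting from $V_t\cap X$. Each step multiplies the volume by at most $e^{-1/(2d)}$. At a center $y$ we cut as follows.

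- If $y\notin X$, use the halfspace $\langle y,v-y\rangle\le0$.
- If $y\in X$ violates constraint $i$, form the row $(i,y)$ and keep the halfspace $\hat p_c(v)\le\hat p_c(y)$.
- If $y$ is feasible, do the same with the row $(0,y)$.

A constraint row has nonzero slope, since $\hat p_c(0)<0<\hat p_c(y)$. Let $x_t$ be the best of $x_{t-1}$ and the feasible centers. If an objective row has zero slope, that row alone satisfies (6), and we stop.

Otherwise stop after $O(d^2\ell)$ steps. Let $\bar v$ minimize the maximum of the objective functions $\hat p_c$ over $V_t\cap X$, subject to $\hat p_c\le0$ for the constraint rows. The ball $B$ of radius $1/(4G)$ about $0$ in $V_t$ is feasible for this problem. So is the ball $(1-\beta)\bar v+\beta B$, where $\beta=\delta/(8GR)$.

For a suitable constant in the number of steps, the latter ball has more volume than the last ellipsoid. One of its points $v$ has therefore been cut off, necessarily by an objective row. For that row $\hat p_c(v)>g_0(x_t)$, and hence

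$$\hat p_c(\bar v)\ge g_0(x_t)-4\beta GR=g_0(x_t)-\delta/2.$$

The point $0$ is strictly feasible, so Lagrange duality supplies weights satisfying (6) with $\hat p_c$ and $\delta/2$ in place of $p_c$ and $\delta$. Setting $v=0$ shows that the constraint rows have total weight at most $(1+2\delta/3)/(1-\delta/6)\le2$. Replacing $\hat p_c$ by $p_c$ therefore loses at most $\delta/2$ more, which proves (6).

For (7), draw independent standard normal vectors $\zeta_1,\dots,\zeta_M$ in the orthogonal complement of $V_t$. The average of

$$\sqrt{\pi/2}\;|\langle\nabla g_{i(c)}(y_c),\zeta_q\rangle|,\qquad q=1,\dots,M,$$

has mean $|d_c|$ and is a $G\sqrt{\pi/(2M)}$-Lipschitz function of these vectors. By Gaussian concentration, it misses its mean by more than $\epsilon/(32R)$ with probability at most $2\exp(-M/(1024\pi\Gamma^2))$. There are $O(d^2\ell)$ rows, so $M=O(\Gamma^2\log(d\ell/\alpha'))$ makes the total failure probability at most $\alpha'/2$.

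Replacing the inner products by forward differences changes each average by at most $\sqrt{\pi/2}\,\max_q|\zeta_q|\max_i\omega_i(h)$. For small $h$ this is below $\epsilon/(32R)$ with probability at least $1-\alpha'/2$. ∎

Take $\alpha'=\alpha/T$. A run in which faulty estimates are replaced by exact ones satisfies Theorem 3, and it differs from the actual run with probability at most $\alpha$. With $\alpha=1/20$ we obtain the upper bound announced at the outset.

## Proof of the Lower Bound

We give each function its own hidden directions, which can be uncovered only one per gradient. The functions are linked by a single variable. Since this construction matches Theorem 3, no closer coupling of the constraints can raise the worst-case count by more than a factor $O(\ell^3)$.

For a positive integer $p$, define on $\mathbb R^p$

$$H(w)=\max\Big\{0,\ \max_{1\le j\le p}\Big(1-\frac{j-1}{2p}-w_j\Big)\Big\},\qquad \phi(w)=\min_v\{H(v)+4p|v-w|^2\}. \tag{25}$$

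The function $H$ is convex and 1-Lipschitz. We use the standard properties of its Moreau envelope $\phi$. It is convex, $|\nabla\phi|\le1$, and $\nabla\phi$ is $8p$-Lipschitz. Also $H-1/(16p)\le\phi\le H$ and $\phi\ge0$. The minimizer $v$ satisfies $|v-w|\le1/(8p)$ and $\nabla\phi(w)\in\partial H(v)$. These facts give the following.

(a) $\phi(0)\le1$ and $\phi(1,\dots,1)=0$.

(b) If $|w_p|\le1/(16p)$, then $\phi(w)\ge1/2$.

(c) If $|w_j|\le1/(16p)$ for all $j\ge q$, then the components of $\nabla\phi(w)$ with $j>q$ vanish.

For (c), note that $|v_j|\le3/(16p)$ for $j\ge q$. At $v$, piece $q$ of $H$ therefore exceeds every later piece by at least $1/(2p)-3/(8p)>0$.

We call $\phi$ a *chain of length $p$*. The *linear chain* $\phi(w)=1-w_1$ has length one and also satisfies (a), (b) and (c).

<u>Theorem 5</u> Fix $R$, an accuracy $0<\epsilon\le1/32$, and a profile as in Definition 1 with $\sigma_1=0$. Let $P=\lfloor2^{-19}D\rfloor$, and fix any $Q$ and any $R'\ge R$. For all sufficiently large $n$ the following holds. Suppose a randomized algorithm makes at most $Q$ evaluations, all at points of norm at most $R'$, and fewer than $P$ of them are gradient evaluations. Then on some NLP in $\mathbb R^n$ with this profile, it returns an $\epsilon$-solution with probability at most $1/10$.

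<u>Proof</u> We may assume $P\ge1$. Put

$$a_i=\epsilon+\sigma_i,\qquad\theta=R\sqrt{2/D}\le R/512,\qquad\Theta=128\,\theta.$$

By (5), the numbers $k_i=k_i(\theta)$ with $G_i\theta>a_i$ add up to at least $D/2$.

Only these indices receive chains. If $k_i\ge2$, we allow a chain (25) of any length up to $k_i-1$. If $k_i=1$ and $i\ge2$, we allow the linear chain. The total length available is at least $D/4-1\ge P$. Choose chains $\phi_i$ whose lengths $p_i$ add up to $P$. Put $\beta_i=16a_i$ if $i$ has a chain, and $\beta_i=0$ otherwise.

*The program.* Write $x=(\xi,y)$ with $y\in\mathbb R^{n-1}$. Draw $P$ independent normal vectors $u_{ij}$, $1\le j\le p_i$, with mean zero and covariance $(n-1)^{-1}$ times the identity. Let $w^i(y)$ have components $\langle u_{ij},y\rangle/\Theta$. Define $f=-g_0$ and

$$g_0(x)=\tfrac12(1-2\xi/R)+\beta_0\phi_0(w^0(y)), \tag{26}$$

$$g_i(x)=(1+\beta_i)(2\xi/R-1)-\sigma_i+\beta_i\phi_i(w^i(y))\qquad(i\ge1), \tag{27}$$

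omitting the last term when there is no chain.

With probability tending to one as $n\to\infty$, the matrix with columns $u_{ij}$ has all its singular values in $[1/2,2]$. We check that the program then has the given profile.

There is a $y^*$ with $\langle u_{ij},y^*\rangle=\Theta$ for all $i,j$ and $|y^*|\le2\Theta\sqrt P\le R/2$. The point $x^*=(R/2,y^*)$ lies in $X$, and $g_i(x^*)=-\sigma_i$ for every $i$. Indices $0$ and $1$ have no linear chain, so their chain terms are nonnegative. Hence $g_1(x)\le0$ forces $\xi\le R/2$, and then $g_0(x)\ge0$. Thus $x^*$ is optimal. Condition (2) follows from (a) and $16\epsilon\le1/2$.

Since $\beta_i\le16G_i\theta$ and $G_i\ge4/R$,

$$|\nabla g_i|\le\frac2R+\frac{2\beta_i}R+\frac{2\beta_i}\Theta\le G_i\Big(\frac12+\frac1{16}+\frac14\Big)\le G_i.$$

If $i$ has no chain or a linear chain, $\nabla g_i$ is constant. Otherwise its variation over a distance $\rho$ is at most

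$$\frac{2\beta_i}\Theta\min\Big\{2,\frac{16p_i\rho}\Theta\Big\}\le\frac{a_i}\theta\min\Big\{1,\frac{p_i\rho}\theta\Big\}\le\omega_i(\rho).$$

The last inequality holds because $p_i<k_i$ gives $\omega_i(\theta/p_i)>a_i/\theta$, and $\omega_i$ is concave and nondecreasing. This proves (3).

*The hidden directions.* Fix the random choices of the algorithm, and treat its output as one more evaluation point. Consider a modified run, subject to the same limits on evaluations. Function values are answered correctly. The $q$th gradient evaluation of $g_i$ *uncovers* $u_{iq}$, if that vector exists. It is answered by the true gradient with the terms in the still covered vectors deleted.

Fix one vector $u=u_{ij}$ and condition on all the others. While $u$ is covered, the answers depend on it only through its inner products with the points $y$ evaluated so far. Orthonormalize these points in order, up to and including the one that uncovers $u$, if there is one. Each new basis vector is determined by the earlier coordinates of $u$. The new coordinate is therefore conditionally normal with mean zero and variance $1/(n-1)$. Hence the projection of $u$ on the span of these points has expected squared length at most $(Q+1)/(n-1)$.

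Apply Markov's inequality to each of the $P$ vectors. With probability tending to one, uniformly over algorithms,

$$|\langle u_{ij},y\rangle|/\Theta\le1/(16P) \tag{28}$$

whenever $u_{ij}$ is covered at the time $y$ is chosen. On this event (c) shows that every deleted term is zero, so the modified run is the true run.

*The output.* Fewer than $P$ vectors are uncovered, so the last vector of some chain $i$ is still covered at the end. By (28) and (b), $\phi_i(w^i(y))\ge1/2$ at the output $x=(\xi,y)$. Suppose that $x$ is feasible. If $i=0$, then $g_0(x)\ge8\epsilon$. If $i\ge1$, then $g_i(x)\le0$ gives

$$1-\frac{2\xi}R\ge\frac{8a_i-\sigma_i}{1+16a_i}\ge\frac{7a_i}{1+16a_i}\ge\frac{7\epsilon}{1+16\epsilon}>4\epsilon,$$

so that $g_0(x)>2\epsilon$. In neither case is $x$ an $\epsilon$-solution.

Thus, with probability tending to one, the random program has the given profile and the algorithm fails on it. Averaging over the random choices of the algorithm yields a fixed program as claimed. ∎
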